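\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfix}{\delta^{\mathrm{fix}}}
\newcommand{\drot}{\delta^{\mathrm{rot}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\avg}{avg}

\title{On the Worst-Case Price of Robust \texttt{doc2vec} Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a \texttt{doc2vec} model is trained and frozen, replacing one word in a document of length $T$ moves its embedding by $O(1/T)$ \citep{catellier}.
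We show that extending this guarantee to training has a large worst-case cost in accuracy.
Consider a dictionary of size $D$, an embedding dimension $3\le d\ll D$, and corpora of at least $dD$ sufficiently long documents.
Take any deterministic training algorithm with bounded output, such that the effect of one replaced word, measured up to rotation, vanishes as $T$ grows.
Then there is a corpus whose word frequencies can be fitted almost perfectly in dimension $d$, and on which the algorithm's loss per token exceeds the optimum by $\log(D/d)-O(\log\log(D/d))$.
This holds for all three \texttt{doc2vec} models with the full softmax.
For the distributed bag-of-words model, the leading term is optimal: it is attained by hashing the words into $d$ fixed buckets.
The proof combines a Borsuk--Ulam theorem with a small system of generic equations on Gram matrices.
\end{abstract}

\section{Introduction}

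Natural language processing pipelines usually start by turning documents into vectors, and the map that does so is often learned from a corpus.
Corpora get corrected and updated, and one would like the vectors to change little when the text changes little.

For Paragraph Vector, or \texttt{doc2vec} \citep{le}, text enters at two stages:\\
\emph{(i)} \textbf{training}, where word vectors and document vectors are fitted jointly on a corpus;\\
\emph{(ii)} \textbf{inference}, where the word vectors are frozen and the vector of a new document is fitted.

\citet[Theorem~5.1]{catellier} prove that regularized inference is Lipschitz continuous for the Hamming distance, with a constant of order $1/T$ on documents of length $T$.
Their conclusion mentions both optimization problems and asks what happens when they are solved approximately, by gradient descent.
Their theorem, however, covers only the second stage.

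The training problem is not convex, so its exact solution can be expected to jump.
This alone would not be a serious objection, since a well-designed algorithm might remove the jumps at a small cost in accuracy.
The question is therefore:
\begin{quote}
\emph{How much accuracy must \textbf{any} training algorithm give up in order to be robust to the replacement of one word?}
\end{quote}
We show that, on large corpora of long documents, the worst-case cost is a factor of nearly $D/d$ in perplexity, where $D$ is the size of the dictionary and $d$ the embedding dimension.
For the distributed bag-of-words model, this is what one loses by not learning the word vectors at all.

\paragraph{Contributions.}
We study deterministic training algorithms with bounded output, on corpora of $N$ documents whose length tends to infinity (Section~\ref{sec:framework}).
We prove:\\
$\bullet$ that robustness \textbf{in fixed coordinates} costs $\log K-O(\log\log K)$ per token when $K=\min(N,D)/d$ is large, even on corpora that can be fitted in dimension $3$ (Theorem~\ref{th:fixed});\\
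$\bullet$ that robustness \textbf{up to rotation} costs $\log K-O(\log\log K)$ per token when $K=\min(N,rD)/d^2$ is large, on corpora that can be fitted in a dimension $3\le r\le d$ (Theorem~\ref{th:main});\\
$\bullet$ that for the distributed bag-of-words model with $d\ge3$ and $N\ge dD$, the \textbf{price of robustness} is $(1+o(1))\log(D/d)$ as $D/d\to\infty$ (Corollary~\ref{cor:price}).\\
The leading constant in the last result rests on a new tool:\\
$\bullet$ a \textbf{small system of equivariant equations} that forces most blocks of a low-rank Gram matrix to vanish (Lemma~\ref{lem:generic}).

\paragraph{Related work.}
\emph{(Instability of embeddings).}
Small changes in a corpus are known to alter trained embeddings in practice \citep{antoniak}.
\citet{leszczynski} observe that the effect decreases with the dimension, and they relate it to downstream disagreement.
\citet{yin} give perturbation bounds for embeddings obtained by matrix factorization.
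The sensitivity of the best low-rank approximation is studied by \citet{breiding} and \citet{franco}.
These works concern particular algorithms or exact minimizers.
We know of no published lower bound on the loss of all robust algorithms for \texttt{doc2vec}.\\
\emph{(Limits of low dimension).}
The softmax bottleneck \citep{yang} restricts what a low-dimensional model can represent.
Our corpora can be represented, and the difficulty is to choose the representation robustly.\\
\emph{(Obstructions to continuity).}
Lower bounds for continuous encodings through the Borsuk--Ulam theorem are classical \citep{devore}.
Topological obstructions have also been found for canonicalization \citep{dym} and for the continuous choice of a linear classifier \citep[Proposition~2.3]{bindua}.
Closest to our setting, \citet[Proposition~27]{alvarez} shows that rank-one projections cannot be factored continuously through a narrow bottleneck.
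That result concerns fixed coordinates and Euclidean error, whereas we allow a corpus-dependent rotation and measure cross-entropy.\\
\emph{(Techniques).}
Our warm-up adapts necklace splitting \citep{alon}.
We impose symmetry constraints by annihilating finite Fourier coefficients, as \citet{simon} does, using a Borsuk--Ulam theorem of the type introduced by \citet{fadell}.
Obtaining orthogonality from such theorems is also a known idea \citep{blagojevic}.
The upper bound is a form of feature hashing \citep{weinberger}.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$, and $\avg$ for an average over a finite set.
The canonical basis vectors are $e_j$.
The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$.
The softmax is $\sigma$, and $H(v)=-\sum_jv_j\log v_j$ for any nonnegative vector $v$.
For a prime $p$, $\Fp$ is the field with $p$ elements, $\Fp^*=\Fp\setminus\{0\}$, and $\zeta=\exp(2\pi\mathrm{i}/p)$.

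\section{Framework}
\label{sec:framework}

A \emph{corpus} $X=(x^{(1)},\dots,x^{(N)})$ consists of $N$ documents in $[D]^T$.
Two corpora are \emph{neighbors}, written $X\sim\tilde X$, if they differ in one token of one document.

\paragraph{Models.}
A \texttt{doc2vec} model of dimension $d$ has an output matrix $R\in\R^{D\times d}$, a matrix $P$ of context word vectors, and a matrix $Q=[q_1,\dots,q_N]$ of document vectors.
It predicts token $t$ of document $i$ by $\sigma(R(Ph_{i,t}+q_i))$.
Here $h_{i,t}$ is the mean (PVDMmean) or the concatenation (PVDMconcat) of the one-hot encodings of the $\nu$ tokens on each side of position $t$.
The distributed bag-of-words model (PVDBOW) has no context, and we set $\nu=0$ for it.

To treat the three models together, let $E=[P,Q]\in\R^{d\times J}$ and $g_{i,t}=[h_{i,t};e_i]\in\R^J$.
The entries of $g_{i,t}$ are nonnegative.
Their sum $\kappa$ equals $1$ for PVDBOW, $2$ for PVDMmean, and $2\nu+1$ for PVDMconcat.
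The training loss per token is
\begin{equation}
\label{eq:loss}
\Loss_X(R,E)=\avg_{i\in[N]}\ \avg_{\nu<t\le T-\nu}\ -\log\sigma(REg_{i,t})_{x^{(i)}_t}\,,
\end{equation}
and its exponential is the perplexity.
Up to normalization and one boundary position, this is objective~(8) of \citet{catellier}.
We write $\Loss^*_d(X)$ for its infimum over models of dimension $d$.

Let $\hat f_i$ be the vector of word frequencies of document $i$ over the positions in Eq.~\eqref{eq:loss}, and let $H(X)=\avg_iH(\hat f_i)$.
No model with $P=0$ has loss below $H(X)$, whatever its dimension.
We call $X$ \textbf{$(r,\eps)$-fittable} if some model of dimension $r$ with $P=0$ has loss at most $H(X)+\eps$.

\paragraph{Trainers.}
A \emph{trainer} of dimension $d$ is any map $\Alg:X\mapsto(R(X),E(X))$ from corpora to models of dimension $d$.
There is no limit on its running time.
A randomized algorithm is a trainer once its seed is fixed.
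A model is \emph{$B$-bounded} if the rows of $R$ and the columns of $E$ have norm at most $B$, and a trainer is $B$-bounded if all its outputs are.
Some normalization is needed, since one can shrink $E$ and enlarge $R$ without changing the loss.

We measure the effect of one replacement in two ways:
\[
\dfix(\Alg)=\max_{X\sim\tilde X}\norm{E(X)-E(\tilde X)}_F\,,
\qquad
\drot(\Alg)=\max_{X\sim\tilde X}\ \min_{O^\top O=I}\norm{E(X)-OE(\tilde X)}_F\,.
\]
The first is the Lipschitz constant for the Hamming distance.
The second is smaller: it aligns the two embeddings before comparing them, as is customary for retrained embeddings \citep{leszczynski}.
Neither requires $R$ to be stable.

A sequence of trainers $(\Alg_T)$, one for each length, with $D$, $N$, $\nu$ and $d$ fixed, is \textbf{robust} if it is $B$-bounded for some $B$ independent of $T$ and $\drot(\Alg_T)\to0$.
This is weaker than the estimate $\dfix=O(1/T)$ known for inference.

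\section{Warm-up: fixed coordinates}

We start with a baseline.
Split the dictionary once and for all into $d$ buckets, and describe each document by the frequencies of the buckets.

\begin{proposition}[Hashing]
\label{prop:hash}
Let $d\le D$ and $\eps\in(0,1]$.
There is a $\sqrt d\log(3d/\eps)$-bounded trainer of dimension $d$, with constant $R$ and with $P=0$, such that for every corpus $X$,
\[
\Loss_X(\Alg(X))\le H(X)+\log\lceil D/d\rceil+\eps\,,
\qquad\text{and}\qquad
\dfix(\Alg)\le\frac{\sqrt2\,d}{\eps(T-2\nu)}\,.
\]
\end{proposition}

This trainer makes no use of the structure of the corpus.
One would hope to do much better on corpora that are known to be low-dimensional.

\begin{theorem}[Lower bound in fixed coordinates]
\label{th:fixed}
There are numerical constants $K_0$ and $C$ such that the following holds for all three models.
Suppose that $K=\min(N,D)/d\ge K_0$.
Let $\eps\in(0,1]$, $B>0$, and $T\ge T_0(D,N,\nu,B,\eps)$.
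For every $B$-bounded trainer of dimension $d$ with $\dfix(\Alg)\le1/(\kappa BND)$, there is a $(3,\eps)$-fittable corpus $X$ such that
\[
\Loss_X(\Alg(X))\ge H(X)+\log K-\log\log K-C\,.
\]
\end{theorem}

Thus, for $N\ge D$ and in fixed coordinates, \textbf{knowing that the corpus is three-dimensional barely improves the guarantee of hashing}.
One could blame this on the use of coordinates, which have no intrinsic meaning in \texttt{doc2vec}.
The next section removes them.

\section{Training up to rotation}

\subsection{A primer on the hard corpora}

The documents are split into $n$ groups, each with a vocabulary of $m$ words.
Within a group, documents and words receive one of $p$ colors, and a document uses the words of its own color.
To obtain a continuous family, we lay documents and words along an interval, cut the interval, and color the pieces.
A document or a word that straddles a cut is faded out in favor of a stop word.

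These corpora are easy to fit.
Topics with disjoint supports can share a plane, in which each gets its own direction.
If every word occurs in at most $\ell$ groups, our arrangement needs only $2\ell+1$ dimensions.
On the other hand, \textbf{the corpus does not record the names of the colors}: shifting them cyclically within any group leaves it unchanged.

\subsection{Impossibility result}

We outline the argument before stating the theorem.

\paragraph{From corpora to frequencies.}
On long documents, a robust trainer is close to a continuous function of the word frequencies.
Because of the rotations, this function only gives the inner products between vectors.
We arrange for its rank to be at most $d$ everywhere (Lemma~\ref{lem:surrogate}).

\paragraph{Blind groups.}
Call a group \emph{blind} if its $p$ color classes have the same average embedding.
By convexity, the model then loses about $\log p$ per token on this group, whatever the matrix $R$.
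We look for colorings that make most groups blind.
The Borsuk--Ulam theorem lets us impose equations, at the cost of two cuts in each group that an equation involves.

\paragraph{Few equations.}
Blindness can be forced by making the centered class averages of different groups orthogonal, since $\R^d$ then has room for only $d$ groups.
This takes about $p^2$ equations per pair of groups, and leads to $\frac12\log(D/d)$.
We show that $2(p-1)$ generic nonlinear equations per pair are enough to make all but $2d$ groups blind (Lemma~\ref{lem:generic}).
This allows $p$ to be nearly $D/d$, and gives the following.

\begin{theorem}[Lower bound up to rotation]
\label{th:main}
There are numerical constants $K_0$ and $C$ such that the following holds for all three models.
Suppose that $3\le r\le d$ and
\[
K=\frac{\min(N,rD)}{d^2}\ge K_0\,.
\]
Let $\eps\in(0,1]$, $B>0$, and $T\ge T_0(D,N,\nu,B,\eps)$.
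For every $B$-bounded trainer of dimension $d$ with $\drot(\Alg)\le1/(\kappa BND)$, there is an $(r,\eps)$-fittable corpus $X$ such that
\[
\Loss_X(\Alg(X))\ge H(X)+\log K-3\log\log K-C\,.
\]
\end{theorem}

The threshold on $\drot$ does not depend on $T$.
Hence a bounded trainer either has a large loss on some easy corpus, or has \textbf{a one-word jump that does not shrink as the documents get longer}.
With $r=3$ and $N\ge D$, the perplexity is multiplied by nearly $D/d^2$ on a three-dimensional corpus.
With $r=d$ and $N\ge dD$, it is multiplied by nearly $D/d$.

\subsection{Consequences}

Define the \emph{price of robustness} as
\[
\mathcal P=\inf_{(\Alg_T)\text{ robust}}\ \limsup_{T\to\infty}\ \max_X\ \bigl[\Loss_X(\Alg_T(X))-\Loss^*_d(X)\bigr]\,.
\]

\begin{corollary}[Price of robustness]
\label{cor:price}
Let $3\le d\le D/K_0$ and $N\ge dD$.
For PVDBOW,
\[
\log\frac Dd-3\log\log\frac Dd-C\ \le\ \mathcal P\ \le\ \log\Bigl\lceil\frac Dd\Bigr\rceil\,.
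\]
The lower bound also holds for PVDMmean and PVDMconcat.
\end{corollary}

In this regime, \textbf{hashing is, to leading order, an optimal robust way to train PVDBOW}.
The theorem also applies to exact solutions.

\begin{corollary}[Exact training is not robust]
\label{cor:exact}
Let $d\ge3$ and $\min(N,dD)\ge K_0d^2$.
Let $\Alg_T(X)$ be any minimizer of $\Loss_X(R,E)+\frac\alpha2(\norm R_F^2+\norm E_F^2)$ in dimension $d$, where $0<\alpha\le\alpha_0(D,N)$.
Then, for all large $T$,
\[
\drot(\Alg_T)>\frac1{\kappa ND}\sqrt{\frac{\alpha}{2\log D}}\,.
\]
\end{corollary}

\begin{remark}[Gradient descent]
A fixed number of gradient steps, with fixed initialization and step sizes, falls on the other side of the alternative.
The gradient of Eq.~\eqref{eq:loss} is bounded and Lipschitz on bounded sets, uniformly in $X$ and $T$, and one replacement alters at most $2\nu+1$ of its $N(T-2\nu)$ terms.
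By induction on the steps, the output is bounded and $\dfix=O(1/T)$.
Theorem~\ref{th:fixed} therefore applies to it.
\end{remark}

\section{Conclusion}

The robustness of \texttt{doc2vec} inference does not extend to training without a large worst-case loss.
For PVDBOW on large corpora of long documents, we determined this loss to leading order.

Our corpora are adversarial and their documents are very long, so the results do not predict the behavior on natural text.
For a randomized algorithm the bad corpus depends on the seed, and robustness on average over the seed is not ruled out.
Two questions remain open.
We do not know whether Theorem~\ref{th:main} is tight when $r\ll d$.
For the PVDM models, whose optimum can lie below $H(X)$, we do not know whether the price exceeds $\log\lceil D/d\rceil$.

\appendix

\section{General organization}

Section~\ref{app:hash} proves Proposition~\ref{prop:hash}.
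Section~\ref{app:cont} replaces a trainer by a continuous function of the word frequencies.
Section~\ref{app:family} defines the hard corpora and shows that they are fittable.
Section~\ref{app:top} contains the topological lemma and the system of equations.
Section~\ref{app:final} puts these together and proves the theorems and their corollaries.

\section{Omitted proof for hashing}
\label{app:hash}

Split $[D]$ into $d$ buckets of size at most $\lceil D/d\rceil$.
Let row $j$ of $R$ be the basis vector of the bucket of $j$.
Let coordinate $b$ of $q_i$ be $\log(\hat f_i(\text{bucket }b)+\eps/d)$.
The norm bound is immediate.
The denominator of $\sigma(Rq_i)$ is at most $\lceil D/d\rceil(1+\eps)$, and the numerator of coordinate $j$ is at least $\hat f_i(j)$.
This gives the bound on the loss.
One replacement changes at most two bucket frequencies, each by $1/(T-2\nu)$, and $z\mapsto\log(z+\eps/d)$ is $(d/\eps)$-Lipschitz on $[0,1]$.
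\qed

\section{From corpora to frequencies}
\label{app:cont}

Let $\mathcal F$ be the compact set of tuples $F=(f_1,\dots,f_N)$ of probability vectors on $[D]$.
We first attach a corpus to each $F$.

Fix distinct numbers $\omega_1,\omega_2,\ldots\in(0,1)$ with two properties.
The empirical distribution of $(\omega_t)_{t\le T}$ converges to the uniform distribution, uniformly over intervals.
For each $1\le l\le\nu$, the same holds for the pairs $(\omega_t,\omega_{t+l})$, uniformly over rectangles.
An i.i.d.\ uniform sequence has these properties almost surely, by the Glivenko--Cantelli theorem applied to each residue class of $t$ modulo $l+1$.
Define the corpus $X(F)$ by
\[
x^{(i)}_t=\min\{j:\ \omega_t\le f_i(1)+\dots+f_i(j)\}\,,\qquad t\in[T]\,.
\]
Let $\bar g_i$ be obtained from $g_{i,t}$ by replacing each one-hot context vector with $f_i$.
It is a continuous function of $f_i$, and $\norm{\bar g_i}\le\kappa$.
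Each word corresponds to an interval of values of $\omega_t$.
Therefore, as $T\to\infty$ and uniformly in $F$,
\begin{equation}
\label{eq:equi}
\hat f_i\to f_i\,,\qquad \avg_tg_{i,t}\to\bar g_i\,,\qquad \avg_te_{x^{(i)}_t}g_{i,t}^\top\to f_i\bar g_i^\top\,.
\end{equation}
In particular, $H(X(F))=\avg_iH(f_i)+o(1)$.

\begin{lemma}[Loss of one document]
\label{lem:gibbs}
For every $B$-bounded model and every probability vector $\mu$, the average loss on document $i$ of $X(F)$ is at least
\[
H(\mu)-(f_i-\mu)^\top RE\bar g_i-o(1)\,,
\]
where $o(1)$ depends only on $T$, $D$, $N$, $\nu$ and $B$.
\end{lemma}

\begin{proof}
The Gibbs inequality $\log\sum_j\exp(z_j)\ge H(\mu)+\mu^\top z$ gives
$-\log\sigma(z)_j\ge H(\mu)-(e_j-\mu)^\top z$.
Take $z=REg_{i,t}$ and $j=x^{(i)}_t$, and average over $t$.
The entries of $RE$ are at most $B^2$ in absolute value, so Eq.~\eqref{eq:equi} gives the claim.
\end{proof}

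\begin{lemma}[Continuous surrogate]
\label{lem:surrogate}
Let $\Alg$ be a trainer of dimension $d$ and $\Delta=ND\,\drot(\Alg)$.
There is a continuous map $\hat E:\mathcal F\to\R^{J\times J}$ such that $\hat E(F)$ has rank at most $d$ and
\begin{equation}
\label{eq:surrogate}
\norm{E(X(F))v}\le\norm{\hat E(F)v}+2\Delta\norm v\qquad\text{for all }F\in\mathcal F,\ v\in\R^J\,.
\end{equation}
With $\Delta=ND\,\dfix(\Alg)$, the same holds for a map $\hat E:\mathcal F\to\R^{d\times J}$.
\end{lemma}

\begin{proof}
Let $\beta>0$ be the smallest gap between $\omega_1,\dots,\omega_T$.
Suppose that $\max_i\norm{f_i-f_i'}_1<\beta$.
A token differs between $X(F)$ and $X(F')$ only if $\omega_t$ lies between a partial sum of $f_i$ and the corresponding partial sum of $f_i'$.
Each such interval contains at most one $\omega_t$.
So the two corpora differ in at most $ND$ tokens.

Cover $\mathcal F$ by finitely many open balls of radius $\beta$ for this distance, with centers $F^k$.
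Let $(\pi_k)$ be a subordinate continuous partition of unity, and let $E_k=E(X(F^k))$.
Fix $F$ and write $E=E(X(F))$.
In fixed coordinates, $\norm{E_k-E}_F\le\Delta$ whenever $\pi_k(F)>0$, and we take $\hat E=\sum_k\pi_kE_k$.

Up to rotation, each replacement changes $\norm{Ev}$ by at most $\drot\norm v$.
Hence $\bigl|\norm{E_kv}-\norm{Ev}\bigr|\le\Delta\norm v$ whenever $\pi_k(F)>0$.
Set
\[
M(F)=\Bigl(\sum_k\pi_k(F)E_k^\top E_k\Bigr)^{1/2}\,.
\]
Since $\norm{Mv}$ is a quadratic mean of the $\norm{E_kv}$, we get $\bigl|\norm{Mv}-\norm{Ev}\bigr|\le\Delta\norm v$.
In particular, $\norm{Mv}\le\Delta\norm v$ on the kernel of $E$, which has codimension at most $d$.
Thus at most $d$ eigenvalues of $M$ exceed $\Delta$.
Let $\hat E$ be obtained from $M$ by applying $z\mapsto(z-\Delta)_+$ to the eigenvalues.
It is continuous in $F$, has rank at most $d$, and is within $\Delta$ of $M$ in operator norm.
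\end{proof}

\section{The hard corpora}
\label{app:family}

Fix a prime $p$ and positive integers $n,m,\ell,s$ such that
\begin{equation}
\label{eq:room}
nm\le N\,,\qquad \lceil n/\ell\rceil\,m\le D-1\,,\qquad 2\ell+1\le D\,,\qquad \phi:=\frac{2s+1}m\le1\,.
\end{equation}

\paragraph{Groups and layers.}
Word $D$ is the stop word.
Split $[N]$ into groups $I_1,\dots,I_n$ of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$, so that $|I_a|\ge m$.
Arrange the groups in $\ell$ layers of at most $\lceil n/\ell\rceil$ groups.
Give group $a$ a vocabulary $V_a\subset[D-1]$ of size $m$, with disjoint vocabularies inside each layer.

\paragraph{Colorings.}
A point $z$ of the unit sphere $S^{2s+1}\subset\C^{s+1}$ defines a coloring of $[0,1]$ by $\Fp$.
Cut $[0,1]$ into consecutive intervals of lengths $|z_0|^2,\dots,|z_s|^2$.
If $z_j\neq0$ has argument $2\pi(c+\gamma)/p$ with $c\in\Fp$ and $\gamma\in[0,1)$, give color $c+1$ to the first fraction $\gamma$ of interval $j$, and color $c$ to the rest.
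This coloring has at most $2s+1$ cuts.
The indicator of each color is continuous in $z$ for the $L^1$ norm, and multiplying $z$ by $\zeta$ adds $1$ to every color.

Let $u=(u_1,\dots,u_n)\in(S^{2s+1})^n$.
Divide $[0,1]$ into $|I_a|$ equal cells, one for each $i\in I_a$.
If $u_a$ gives color $c$ to a fraction $w$ of the cell of $i$, set $\theta_{i,c}=(2w-1)_+$.
Then $\theta_{i,c}>0$ for at most one $c$.
Moreover, $\theta_i:=\sum_c\theta_{i,c}$ lies in $[0,1]$ and equals $1$ for all but at most $2s+1$ documents of the group.
Define $\eta_{a,j,c}$ for $j\in V_a$ in the same way, from $u_a$ and $m$ equal cells.

\paragraph{Frequencies.}
The \emph{topic} of color $c$ in group $a$ is
\[
\tau_{a,c}=\frac{\sum_{j\in V_a}\eta_{a,j,c}\,e_j}{\max\bigl(m/p,\ \sum_{j\in V_a}\eta_{a,j,c}\bigr)}\,.
\]
It has mass at most $1$, and the topics of a layer have disjoint supports.
For $i\in I_a$, let $f_i$ be equal to $\sum_c\theta_{i,c}\tau_{a,c}$ on $[D-1]$, with the remaining mass on the stop word.
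This defines a continuous map $u\mapsto F(u)\in\mathcal F$.
Let $h\in\Fp^n$ act by $(h\cdot u)_a=\zeta^{h_a}u_a$.
This only renames the colors, so
\begin{equation}
\label{eq:invariance}
F(h\cdot u)=F(u)\,.
\end{equation}

\begin{lemma}[The hard corpora are fittable]
\label{lem:fit}
Let $\eps>0$.
There is $B_0=B_0(D,N,\eps)$ such that, for $T$ large in terms of $D,N,\nu,\eps$ and for every $u$, the corpus $X(F(u))$ is $(2\ell+1,\eps)$-fittable by a $B_0$-bounded model.
\end{lemma}

\begin{proof}
Let $r=2\ell+1$, and let $\mathcal F_r$ be the closure of the set of tuples $(\sigma(Rq_i))_{i\in[N]}$ of dimension $r$.

\textbf{Step 1: $F(u)$ belongs to $\mathcal F_r$.}
Each $f_i$ has the form $\theta_i\tau+f_i(D)e_D$ for a single topic $\tau$.
Since $\mathcal F_r$ is closed, we may perturb the $\theta_i$ and assume $0<\theta_i<1$, so that $f_i(D)>0$.

View $\R^r$ as one plane per layer plus a last coordinate.
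Give the topics of each layer distinct unit vectors $o_\tau$ in the plane of that layer.
For $\Lambda>0$, let row $D$ of $R$ be $e_r$, and let row $j<D$ be
\[
\sum_{\tau:\ \tau(j)>0}\Bigl(1+\frac{\log\tau(j)}\Lambda\Bigr)o_\tau\,.
\]
This sum has at most one term per layer.
For a document $i$ with topic $\tau$, let
\[
q_i=\Lambda o_\tau+\bigl(\Lambda+\log(f_i(D)/\theta_i)\bigr)e_r\,.
\]
Then $(Rq_i)_j-\Lambda$ equals $\log\tau(j)$ on the support of $\tau$, and $\log(f_i(D)/\theta_i)$ for $j=D$.
For every other $j$, it tends to $-\infty$ as $\Lambda\to\infty$.
Hence $\sigma(Rq_i)\to f_i$.

\textbf{Step 2: uniformity.}
For a fixed model, the set of $F$ with $\avg_i\mathrm{KL}(f_i\,\|\,\sigma(Rq_i))<\eps/2$ is open.
These sets cover the compact set $\mathcal F_r$, so finitely many models suffice for each $r\le D$.
Let $B_0$ bound all of them.
On $X=X(F)$, the loss of such a model minus $H(X)$ is $\avg_i\mathrm{KL}(\hat f_i\,\|\,\sigma(Rq_i))$.
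Eq.~\eqref{eq:equi} concludes the proof.
\end{proof}

\section{Borsuk--Ulam type results}
\label{app:top}

Suppose that $\Fp^n$ acts on a set.
A complex function $\Phi$ on this set has \emph{weight} $w\in\Fp^n$ if $\Phi(h\cdot u)=\zeta^{\sum_aw_ah_a}\Phi(u)$ for all $h$ and $u$.
The first lemma is known \citep[see][Section~7]{simon}, and we recall its proof.

\begin{lemma}[Products of spheres]
\label{lem:bu}
Consider finitely many continuous functions $(S^{2s+1})^n\to\C$ with nonzero weights.
Suppose that, for each $a\in[n]$, at most $s$ of them have a weight with $w_a\ne0$.
Then they have a common zero.
\end{lemma}

\begin{proof}
The action is free, and the quotient is a product of $n$ lens spaces.
Let $\chi_a$ be the first Chern class, reduced modulo $p$, of the line bundle whose sections are the functions of weight $e_a$.
By the cohomology ring of lens spaces and the K\"unneth formula \citep[Chapter~3]{hatcher}, the monomials in $\chi_1,\dots,\chi_n$ with all exponents at most $s$ are linearly independent over $\Fp$.

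Our functions form a section of a sum of line bundles.
Its top Chern class modulo $p$ is the product of the forms $\sum_aw_a\chi_a$, one for each function.
As a polynomial, this product is nonzero and has degree at most $s$ in each variable.
The class is therefore nonzero, and every section has a zero.
\end{proof}

Now consider families $y=(y_{a,k})$ of vectors in $\C^J$, indexed by $a\in[n]$ and $k\in\Fp^*$, with the action $(h\cdot y)_{a,k}=\zeta^{kh_a}y_{a,k}$.
Call $a$ \emph{active} if $y_{a,k}\ne0$ for some $k$.

\begin{lemma}[Few equations]
\label{lem:generic}
Let $n\ge2$ and $d\ge1$.
There are continuous functions $\Phi_{a,b,l}(y)$ of weight $e_a+le_b$, indexed by ordered pairs $a\ne b$ and by $l\in\Fp^*$, with the following property.
If they all vanish at $y$, and the vectors of $y$ span a space of dimension at most $d$, then at most $2d$ indices are active.
\end{lemma}

The proof compares the number of equations with the number of parameters.
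At a configuration with symmetries, many equations vanish automatically.
The point is that the number of parameters then drops by the same factor.

\begin{proof}
\textbf{Step 1: the equations.}
The Hermitian product $\langle y_{a,k},y_{b,k'}\rangle$, linear in its first argument, has weight $ke_a-k'e_b$.
We allow $a=b$.
Consider monomials in these products with all exponents at most $p$.
The graph of a monomial has as vertices the indices in $[n]$ that occur in it, and has an edge between $a\neq b$ when some $\langle y_{a,k},y_{b,k'}\rangle$ occurs.
Let $\Phi_{a,b,l}$ be a linear combination of all such monomials that have weight $e_a+le_b$ and a connected graph.
These graphs necessarily contain $a$ and $b$.

Each triple $(a,b,l)$ has its own complex coefficients.
We write $\xi\in\Xi$ for the vector of all coefficients, and show that almost every $\xi$ works.

\textbf{Step 2: reduction to one component.}
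Let $y$ be a common zero whose span has dimension at most $d$.
Join two active indices $a\ne b$ if $\langle y_{a,k},y_{b,k'}\rangle\ne0$ for some $k,k'$.
For a connected component $A$ of this graph, let $d_A\ge1$ be the dimension of the span of its vectors.
Different components are orthogonal, so $\sum_Ad_A\le d$.
It is enough to prove that
\begin{equation}
\label{eq:component}
|A|\le d_A+1\,,
\end{equation}
since then $\sum_A|A|\le\sum_A2d_A\le2d$.

A connected monomial that involves both $A$ and its complement contains a product that vanishes at $y$.
So for $a,b\in A$, the value $\Phi_{a,b,l}(y)$ does not change if the vectors outside $A$ are set to zero.
We do so, and keep only the equations with $a,b\in A$.

\textbf{Step 3: effective equations.}
Call an equation \emph{effective} at $y$ if $\xi\mapsto\Phi_{a,b,l}(y)$ is a nonzero linear form.
Let $W\subset\Fp^A$ be the span of the weights of the products that are nonzero at $y$.
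Every $w\in W$ is the weight of a monomial that contains exactly these products, with exponents in $\{1,\dots,p\}$.
This monomial is connected and nonzero at $y$.
Hence an equation is effective whenever its weight belongs to $W$.

Any $h\in W^\perp\subset\Fp^A$ satisfies
\begin{equation}
\label{eq:symmetry}
kh_a=k'h_b\qquad\text{whenever }\langle y_{a,k},y_{b,k'}\rangle\ne0\,.
\end{equation}
Since $A$ is connected, if one coordinate of $h$ is zero then $h=0$.
Thus $\dim W^\perp\le1$, and there are two cases.

\emph{Case $W^\perp=0$.}
All $|A|(|A|-1)(p-1)$ equations are effective.
Up to a linear isometry, which preserves all products, $y$ belongs to $\mathcal Y=(\C^{d_A})^{A\times\Fp^*}$.
This space has complex dimension $|A|\,d_A(p-1)$.

\emph{Case $W^\perp=\Fp h$ with $h\ne0$.}
For each ordered pair $a\neq b$ in $A$, the equation with $l=-h_a/h_b$ is effective.
This gives $|A|(|A|-1)$ equations.
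By Eq.~\eqref{eq:symmetry}, the spaces
\[
U_j=\operatorname{span}\{y_{a,k}:\ a\in A,\ kh_a=j\}\,,\qquad j\in\Fp^*\,,
\]
are mutually orthogonal, so their dimensions add up to $d_A$.
For given $a$ and $j$, exactly one $k$ satisfies $kh_a=j$.
Up to a linear isometry, $y$ therefore belongs to $\mathcal Y=\prod_j(\C^{\dim U_j})^A$, where the spaces $\C^{\dim U_j}$ are taken mutually orthogonal.
This space has complex dimension $|A|\,d_A$.

\textbf{Step 4: dimension count.}
Suppose that Eq.~\eqref{eq:component} fails.
In both cases we have found a vector space $\mathcal Y$ and a list of $L>\dim_\C\mathcal Y$ equations, which are all effective and all vanish at some point of $\mathcal Y$.
The space and the list are determined by $A$, $h$ and the dimensions, so there are finitely many possibilities.

Fix one of them, and let $\mathcal Y'\subset\mathcal Y$ be the open set where the $L$ equations are effective.
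This set does not depend on $\xi$.
The equations involve disjoint sets of coefficients, so they define a smooth submersion $\mathcal Y'\times\Xi\to\C^L$.
Its zero set is a manifold of real dimension
\[
\dim_\R\Xi+2\dim_\C\mathcal Y-2L<\dim_\R\Xi\,.
\]
The projection of this manifold to $\Xi$ has Lebesgue measure zero.
For any $\xi$ outside these finitely many null sets, Eq.~\eqref{eq:component} always holds.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:final}

Both theorems follow from the next statement, which has explicit constants.

\begin{proposition}[Quantitative lower bound]
\label{prop:key}
Assume Eq.~\eqref{eq:room}.
Let $\eps>0$, $T\ge T_0(D,N,\nu,B,\eps)$, and let $\Alg$ be a $B$-bounded trainer of dimension $d$.
In each of the following cases, there is $u$ such that $X=X(F(u))$ satisfies the stated bound.

(i) If $n=1$ and $s=(d+2)(p-1)$, then
\[
\Loss_X(\Alg(X))-H(X)\ge(1-2\phi)\log p-4\kappa BND\,\dfix(\Alg)-\eps\,.
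\]

(ii) If $n\ge2$ and $s=2n(p-1)$, then
\[
\Loss_X(\Alg(X))-H(X)\ge\Bigl(1-2\phi-\frac{4d}n\Bigr)\log p-4\kappa BND\,\drot(\Alg)-\eps\,.
\]
\end{proposition}

\begin{proof}
Let $\hat E$ and $\Delta$ be given by the corresponding case of Lemma~\ref{lem:surrogate}.

\textbf{Step 1: the functions.}
Define, as continuous functions of $u$,
\[
v_{a,c}=\avg_{i\in I_a}\Bigl(\theta_{i,c}-\frac{\theta_i}p\Bigr)\bar g_i\,,
\qquad
y_{a,k}=\hat E(F(u))\sum_{c\in\Fp}\zeta^{kc}v_{a,c}\quad(k\in\Fp^*)\,.
\]
We have $\sum_cv_{a,c}=0$ and $\sum_c\norm{v_{a,c}}\le2\kappa$.
By Eq.~\eqref{eq:invariance}, $v_{a,c}(h\cdot u)=v_{a,c-h_a}(u)$, and so $y(h\cdot u)=h\cdot y(u)$.

For each $a\in[n]$ and $k\in\Fp^*$, consider the two \emph{balance functions}
\[
\sum_c\zeta^{kc}\sum_{i\in I_a}\theta_{i,c}
\qquad\text{and}\qquad
\sum_c\zeta^{kc}\sum_{j\in V_a}\eta_{a,j,c}\,,
\]
which have weight $ke_a$.
In case (i), add the $d$ coordinates of each $y_{1,k}$, for a total of $(d+2)(p-1)=s$ functions.
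In case (ii), add the functions $\Phi_{a,b,l}(y(u))$ of Lemma~\ref{lem:generic}.
Each index $a$ is then involved in the weights of $2(p-1)+2(n-1)(p-1)=s$ functions.
In both cases, Lemma~\ref{lem:bu} gives a common zero $u$.
Fix it, and let $X=X(F(u))$ and $(R,E)=\Alg(X)$.

\textbf{Step 2: balance and blindness.}
By Fourier inversion, $\sum_{i\in I_a}\theta_{i,c}$ and $\sum_j\eta_{a,j,c}$ do not depend on $c$.
In particular, $\sum_j\eta_{a,j,c}\le m/p$.
Thus all topics of group $a$ have the same mass $\rho_a$, and $\avg_{i\in I_a}\theta_{i,c}=\rho_a'/p$, where
\[
\rho_a=\frac1m\sum_{j,c}\eta_{a,j,c}\ge1-\phi\,,\qquad\rho'_a=\avg_{i\in I_a}\theta_i\ge1-\phi\,.
\]
Call group $a$ \emph{blind} if $y_{a,k}=0$ for all $k\in\Fp^*$.
In case (i), the only group is blind.
In case (ii), the $y_{a,k}$ lie in the complexified range of $\hat E(F(u))$, which has dimension at most $d$.
By Lemma~\ref{lem:generic}, at most $2d$ groups are not blind.
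They contain a fraction at most $2d\lceil N/n\rceil/N\le4d/n$ of the documents.

For a blind group, Fourier inversion and $\sum_cv_{a,c}=0$ give $\hat E(F(u))v_{a,c}=0$ for all $c$.
By Eq.~\eqref{eq:surrogate},
\begin{equation}
\label{eq:blind}
\sum_c\norm{Ev_{a,c}}\le4\kappa\Delta\,.
\end{equation}

\textbf{Step 3: the loss on a blind group.}
Let $\bar\tau_a=\avg_c\tau_{a,c}$.
For $i\in I_a$, apply Lemma~\ref{lem:gibbs} with
\[
\mu_i=\theta_i\bar\tau_a+(1-\theta_i\rho_a)e_D\,.
\]
The vectors $f_i$ and $\mu_i$ give the same mass to the stop word, so $f_i-\mu_i=\sum_c(\theta_{i,c}-\theta_i/p)\tau_{a,c}$.
Since $\norm{R^\top\tau_{a,c}}\le B$, Eq.~\eqref{eq:blind} yields
\[
\avg_{i\in I_a}(f_i-\mu_i)^\top RE\bar g_i=\sum_c\tau_{a,c}^\top REv_{a,c}\le4\kappa B\Delta\,.
\]
We turn to the entropies.
If $\tau$ has mass $\rho_a$, then $H(\theta\tau)=\theta H(\tau)-\rho_a\theta\log\theta$.
As each document has at most one color,
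\[
H(\mu_i)-H(f_i)=\sum_c\theta_{i,c}\bigl(H(\bar\tau_a)-H(\tau_{a,c})\bigr)\,.
\]
The topics have disjoint supports, so $H(\bar\tau_a)=\avg_cH(\tau_{a,c})+\rho_a\log p$.
Averaging over $i$ and using balance,
\[
\avg_{i\in I_a}\bigl(H(\mu_i)-H(f_i)\bigr)=\rho_a\rho_a'\log p\ge(1-2\phi)\log p\,.
\]
The average loss on a blind group is therefore at least
\[
\avg_{i\in I_a}H(f_i)+(1-2\phi)\log p-4\kappa B\Delta-o(1)\,.
\]

\textbf{Step 4: conclusion.}
On any other document, Lemma~\ref{lem:gibbs} with $\mu=f_i$ gives a loss of at least $H(f_i)-o(1)$.
Average over all documents, and use $H(X)=\avg_iH(f_i)+o(1)$ together with the bound of Step~2 on the fraction of documents outside blind groups.
\end{proof}

In the next two proofs, $\lambda=\lceil\log K\rceil$.
The primes exist by Bertrand's postulate when $K_0$ is large enough, and they satisfy $\log p\le\lambda$.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
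Take $n=\ell=1$, $m=\min(N,D-1)\ge Kd/2$, a prime $p\in[K/(24\lambda),K/(12\lambda)]$, and $s=(d+2)(p-1)$.
Then $\phi\le6dp/m\le1/\lambda$, and Eq.~\eqref{eq:room} holds.
Proposition~\ref{prop:key}(i) gives a corpus with
\[
\Loss_X(\Alg(X))-H(X)\ge\log p-2-4-1\ge\log K-\log\log K-C\,.
\]
It is $(3,\eps)$-fittable by Lemma~\ref{lem:fit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a prime $p\in[K/(128\lambda^3),K/(64\lambda^3)]$, and set
\[
\ell=\lfloor(r-1)/2\rfloor\ge r/4\,,\qquad n=\lambda d\,,\qquad s=2n(p-1)\,,\qquad m=4\lambda np\,.
\]
Then $\phi\le1/\lambda$ and $nm=4\lambda^3d^2p\le\min(N,rD)/16$.
Since $n\ge\ell$, we also have $\lceil n/\ell\rceil m\le8nm/r\le D/2$.
Finally, $2\ell+1\le d\le D/K_0$, so Eq.~\eqref{eq:room} holds.
Proposition~\ref{prop:key}(ii) gives a corpus with
\[
\Loss_X(\Alg(X))-H(X)\ge\Bigl(1-\frac6\lambda\Bigr)\log p-5\ge\log p-11\ge\log K-3\log\log K-C\,.
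\]
It is $(r,\eps)$-fittable by Lemma~\ref{lem:fit}, because $2\ell+1\le r$.
We enlarge $K_0$ so that the last bound exceeds $2$ for all $K\ge K_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Take $r=d$, so that $K=D/d$.
A robust sequence satisfies the hypothesis of Theorem~\ref{th:main} for all large $T$, and the resulting corpus has $\Loss_d^*(X)\le H(X)+\eps$.
For the upper bound, use Proposition~\ref{prop:hash} and the inequality $\Loss_d^*(X)\ge H(X)$, which holds for PVDBOW.
In both bounds, let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The loss is nonnegative and equals $\log D$ at the zero model.
So every minimizer is $B$-bounded with $B=\sqrt{2\log D/\alpha}$.
Let $B_0=B_0(D,N,1)$ be as in Lemma~\ref{lem:fit}, and let $\alpha_0=2/((D+N)B_0^2)$.
The models of that lemma have penalty at most $1$.
Hence $\Loss_X(\Alg_T(X))\le H(X)+2$ on every corpus $X=X(F(u))$, for large $T$.
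If $\drot(\Alg_T)\le1/(\kappa BND)$, the proof of Theorem~\ref{th:main} with $r=d$ and $\eps=1$ would give such a corpus with a larger loss, a contradiction.
\end{proof}

\end{document}
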